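# Intermittently Common Components in Riemannian Multi-resolution Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian multi-resolution analysis (RMRA) summarizes a sequence of diffusion operators by a dyadic tree of matrix geometric means. A component shared by all time frames is known to reach the root of this tree. In this paper, we ask what happens to a component shared by only a fraction $p$ of the frames. We consider $N\times N$ operators with $r$ dominant directions, in the limit of high spectral contrast. When the remaining dominant directions are generic, we solve the tree exactly: all eigenvalue exponents, at all levels, obey a Derrida–Retaux recursion, a model known from the statistical physics of depinning. Arbitrarily rare components survive if and only if $r/N$ is a dyadic rational. If $N/r=2^n-1$, the critical fraction is exactly $(r/N)^2$ and the transition has infinite order, whereas the Riemannian mean of the frames requires $r/N$. For competing structures of rank $N/2$, we prove that the tree selects the most frequent one, even without a majority.

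## 1 Introduction

When the geometry underlying a multivariate time-series changes over time, one would like to separate persistent structures from passing ones. Shnitzer, Wu and Talmon [1] introduced RMRA for this purpose. Each time frame is represented by a symmetric positive-definite (SPD) operator. Consecutive operators are replaced by their geometric mean, and this step is repeated until a single operator, the root, remains.

The theory in [1] treats one step and two kinds of components, *strictly* and *weakly* common, each present in both frames. The experiments there also indicate that components unique to one frame are suppressed. A deep tree raises an intermediate case: a component that appears in some frames and is absent from the rest. We call it *intermittently common*, and we ask how often it must appear in order to dominate the root.

In this work, we answer this question in a high-contrast model. Concretely, frame $t$ has eigenvalues of order $1$ on an $r$-dimensional subspace $U_t\subset\mathbb R^N$, and of order $\epsilon\to0$ on its complement. Put $\alpha=r/N$. Suppose that $U_t$ contains a fixed vector $\psi$ with probability $p$ and is otherwise generic. We show that the eigenvalue exponents of each node of the tree are determined by one integer $X$. At a leaf, $X$ indicates whether $\psi$ is present. At level $\ell$, it is obtained from the two children by

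$$X_\ell=(X_{\ell-1}+X'_{\ell-1}-\delta_\ell)^+,\qquad \delta_\ell=\text{the $\ell$th binary digit of }\alpha .$$

Above a critical frequency $p_c$, the root has a spectral gap that is a power of $\epsilon$, and its leading eigenvector converges to $\psi$. Below $p_c$, it has no such gap. The value of $p_c$ does not depend on the distribution of the unique components. It is always smaller than the threshold of the Riemannian mean of all the frames, and it depends on the arithmetic of $\alpha$:

| $r/N$ | $1/3$ | $1/4$ | $1/7$ | $1/8$ | $1/15$ |
|---|---|---|---|---|---|
| Riemannian mean | $1/3$ | $1/4$ | $1/7$ | $1/8$ | $1/15$ |
| RMRA | $1/9$ | $0$ | $1/49$ | $0$ | $1/225$ |

Our analysis covers common subspaces of any dimension. It also quantifies the preference of RMRA for slowly varying components. If the component appears in bursts of length $B$, a nonzero $p_c$ decays exponentially in $B$, at a rate that we compute. Finally, we show that when several recurring structures of rank $N/2$ compete, the root selects the most frequent one.

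The paper proceeds as follows. Section 2 discusses related work and Section 3 collects background. Section 4 introduces the model, and Section 5 works through a small example. Section 6 contains the theorems and their proofs, and Section 7 concludes. Appendix A realizes the model by diffusion operators and computes the thresholds of the Riemannian mean.

## 2 Related work

### 2.1 Composition of diffusion operators

Alternating diffusion [2] extracts the variables common to two views from a product of diffusion operators. Katz, Lederman and Talmon [3] used the affine-invariant geodesic instead. They proved that common and nearly common eigenvectors persist along it, and reported that the other eigenvectors are suppressed. Arbel, Steinerberger and Talmon [4] recently studied the interpolation $A^{1-x}B^x$ for the same purpose. These analyses, like that of [1], concern two operators. Trees of geodesic midpoints go back at least to [5]. To our knowledge, no threshold for the survival of a component in such a tree has been obtained before.

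### 2.2 Means, subspace recovery, and max-type recursions

The natural benchmark is the Riemannian (Fréchet) mean, which is also the limit of inductive means of independent samples [6]. On singular spaces, it can stick to the singular set unless one direction outweighs all the others together [7]. Similarly, Tyler's estimator recovers a $d$-dimensional subspace when the inlier fraction exceeds $d/N$ [8]. Such thresholds reflect the stability inequalities studied in [9]. We show that the dyadic tree does strictly better than the Riemannian mean. Our statements are for fixed $N$ and make no claim about computational complexity.

We use two existing bodies of work. First, the SPD manifold looks like a Euclidean building at large scales [10], and the associated addition of filtrations is classical [11]. Second, the recursion above with constant drift was studied by Collet, Eckmann, Glaser and Martin [12] and by Derrida and Retaux [13]. We quote its critical point and critical exponent from [12, 14, 15]. What is new here is that the matrix tree reduces to this recursion exactly. The merging rule in Section 6.3 is that of the Boyer–Moore vote [16], applied along a tree as in [17]. Its usual guarantee requires a majority.

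## 3 Preliminaries

### 3.1 The Geometric Mean and the RMRA Tree

The geometric mean of two SPD matrices is $A_1\#A_2=A_1^{1/2}(A_1^{-1/2}A_2A_1^{-1/2})^{1/2}A_1^{1/2}$. Given $W_1,\dots,W_{2^m}$, the low-pass operators of [1] are

$$S^{(0)}_t=W_t,\qquad S^{(\ell)}_t=S^{(\ell-1)}_{2t-1}\#S^{(\ell-1)}_{2t},$$

and $S^{(m)}_1$ is the root. The mean is monotone in each argument, commutes with congruences, and satisfies $(a_1A_1)\#(a_2A_2)=\sqrt{a_1a_2}\,A_1\#A_2$ [18]. Hence the Thompson metric $d_\infty(A,A')=\min\{c:e^{-c}A\preceq A'\preceq e^cA\}$ satisfies

$$d_\infty(A_1\#A_2,A_1'\#A_2')\le\tfrac12d_\infty(A_1,A_1')+\tfrac12d_\infty(A_2,A_2').\tag{1}$$

We write $P_U$ for the orthogonal projection onto $U$, $P_U^\perp=I-P_U$, and $L=\log(1/\epsilon)$.

### 3.2 Filtrations

A *filtration* is a function $\nu:\mathbb R^N\setminus\{0\}\to\mathbb R$ that has an *adapted* basis $e_1,\dots,e_N$, meaning that

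$$\nu\Big(\sum c_ie_i\Big)=\min\{\nu(e_i):c_i\ne0\}.$$

The numbers $\nu(e_i)$ are its *weights*, and their sum is its *degree*. The level sets $\{\nu\ge s\}$, with $0$ included, form a chain of subspaces. A basis is adapted exactly when each level set is spanned by basis vectors. We use the standard fact that any two chains of subspaces have a common adapted basis.

The sum $\nu\boxplus\nu'$ is the filtration with weights $\nu(e_i)+\nu'(e_i)$ on a common adapted basis. It does not depend on the basis, since its level sets are $\sum_{a+a'\ge s}\{\nu\ge a\}\cap\{\nu'\ge a'\}$. It commutes with invertible linear maps, but it is not associative. For indicator functions of subspaces,

$$1_H\boxplus1_{H'}=1_{H+H'}+1_{H\cap H'}.\tag{2}$$

A family of SPD matrices $A(\epsilon)$ has *profile* $\nu$ if its Thompson distance from $\sum_i\epsilon^{1-\nu(e_i)}e_ie_i^\top$ stays bounded as $\epsilon\to0$. Its eigenvalues are then of order $\epsilon^{1-\nu(e_i)}$. The choice of adapted basis is immaterial. Indeed, any $v\neq0$ is a combination of the $e_i$ with $\nu(e_i)\ge\nu(v)$, so $\epsilon^{1-\nu(v)}vv^\top$ is dominated by a constant multiple of this sum.

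**Lemma 1.** *If $A$ and $A'$ have profiles $\nu$ and $\nu'$, then $A\#A'$ has profile $\frac12(\nu\boxplus\nu')$, and $d_\infty(A,A')=L\|\nu-\nu'\|_\infty+O(1)$.*

*Proof.* By (1), we may replace $A$ and $A'$ by the above sums over a common adapted basis. One congruence makes both sums diagonal, and the claims follow. ∎

### 3.3 The Derrida–Retaux Recursion

Let $q\ge2$ be an integer. Let $\xi_0$ be a bounded nonnegative integer random variable with $\mathbb P(\xi_0\ge2)>0$. Define $\xi_{j+1}=(\xi_{j,1}+\dots+\xi_{j,q}-1)^+$, where the $\xi_{j,i}$ are independent copies of $\xi_j$. Put $f_\infty=\lim q^{-j}\mathbb E\xi_j$.

**Theorem A.** *(i) ([12]; [14, Theorem 1.1]) We have $f_\infty>0$ if and only if $\mathbb E[((q-1)\xi_0-1)q^{\xi_0}]>0$.*

*(ii) ([15, Theorem 1.1]) Fix the law of $\xi_0$ given $\xi_0\ge1$, and vary $w=\mathbb P(\xi_0\ge1)$. Let $w_c$ be the value at which the expectation in (i) vanishes. Then $f_\infty=\exp\big(-(w-w_c)^{-1/2+o(1)}\big)$ as $w\downarrow w_c$.*

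## 4 A High-Contrast Model

Fix $1\le r<N$ and put $\alpha=r/N$. Let $U_1,U_2,\dots$ be random $r$-dimensional subspaces of $\mathbb R^N$. We assume that consecutive blocks of $B=2^b$ subspaces are independent and identically distributed (i.i.d.). The basic case is $B=1$. The frames are SPD matrices $W_t=W_t(\epsilon)$ with

$$\sup_t\mathbb E\,d_\infty\big(W_t,\;P_{U_t}+\epsilon P_{U_t}^\perp\big)=o(L).\tag{3}$$

Covariance matrices with $r$ factors and noise variance of order $\epsilon$ have this form. So do diffusion operators with a wide kernel, after their trivial component is split off and the rest is rescaled (Proposition 1).

For a subspace $\Psi$ of dimension $1\le d<N$ and a number $\gamma\ge0$, put

$$M=\epsilon^{1-\alpha-\gamma(1-d/N)}\big(P_\Psi+\epsilon^\gamma P_\Psi^\perp\big).$$

This family has profile $\nu_*=\alpha+\gamma(1_\Psi-d/N)$.

**Definition 1.** The root *selects $\Psi$ with strength $\gamma$* if $L^{-1}\mathbb E\,d_\infty(S_1^{(m)},M)\to0$ as $m\to\infty$ and $\epsilon\to0$, with no relation imposed between $m$ and $\epsilon$.

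To interpret this, suppose that $d_\infty(S,M)\le\eta L$. By the min-max principle, $\lambda_{d+1}(S)/\lambda_d(S)$ lies between $\epsilon^{\gamma+2\eta}$ and $\epsilon^{\gamma-2\eta}$. Let $\hat\Psi$ be the span of the $d$ leading eigenvectors of $S$. Every unit vector $v\perp\Psi$ satisfies

$$\|P_{\hat\Psi}v\|^2\le v^\top Sv/\lambda_d(S)\le\epsilon^{\gamma-2\eta}.$$

Thus $\gamma>0$ means that the leading eigenvectors recover $\Psi$, with a polynomial gap. Strength $\gamma=0$ means that the root has condition number $\epsilon^{-o(1)}$.

Alongside the matrices, we define a tree of integer-valued filtrations:

$$\nu_t^{(0)}=1_{U_t},\qquad\nu_t^{(\ell)}=\nu_{2t-1}^{(\ell-1)}\boxplus\nu_{2t}^{(\ell-1)}.$$

At level $\ell$ they have degree $2^\ell r$. The next lemma allows us to interchange the limits in $m$ and $\epsilon$.

**Lemma 2.** *If $\|2^{-\ell}\nu_1^{(\ell)}-\nu_*\|_\infty\to0$ in probability, then the root selects $\Psi$ with strength $\gamma$.*

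*Proof.* By (1) and (3), we may take $W_t=P_{U_t}+\epsilon P_{U_t}^\perp$. Then $\epsilon I\preceq S_t^{(\ell)}\preceq I$, and $S_t^{(\ell)}$ has profile $2^{-\ell}\nu_t^{(\ell)}$ by Lemma 1. Since $M=M\#M$, inequality (1) shows that $\mathbb E\,d_\infty(S_1^{(m)},M)$ is nonincreasing in $m\ge b$. For each fixed $\ell\ge b$, dominated convergence therefore gives

$$\limsup_{m\to\infty,\ \epsilon\to0}L^{-1}\mathbb E\,d_\infty(S_1^{(m)},M)\le\mathbb E\|2^{-\ell}\nu_1^{(\ell)}-\nu_*\|_\infty .$$

The random variables on the right are uniformly bounded, so their expectations tend to zero. ∎

## 5 Illustrative Toy Example

Take $r=1$ and four frames, $j$ of which have $U_t=\mathbb R\psi$, the others being generic lines. By (2), two distinct lines merge to $1_H$, where $H$ is the plane they span.

Let $N=3$. Two distinct planes merge to $1+1_{H\cap H'}$, so the eigenvalues at level two have orders $\epsilon^{1/2},\epsilon^{3/4},\epsilon^{3/4}$. If $\psi$ occurs once in each pair, the leading direction $H\cap H'$ is $\mathbb R\psi$. If $j\le1$, it is a spurious line that occurs in none of the frames. In general, the weight of $\psi$ is $\max(j,1)$, so its advantage over an absent vector is $(j-1)^+$. Spurious directions keep reappearing, and they cost one more unit of advantage every two levels, in line with the binary expansion $1/3=0.0101\ldots$.

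Now let $N=4$. Two generic planes are complementary, and they merge to the constant $1$. The unique components thus cancel completely, and no advantage is lost after level two. Theorem 2 below gives

$$\gamma=\tfrac13\mathbb E(j-1)^+=\tfrac13\big(4p-1+(1-p)^4\big),$$

which is positive for every $p>0$.

## 6 Spectral Analysis

We treat two situations: (i) one recurring subspace among generic unique components, and (ii) several recurring subspaces that compete.

### 6.1 Intermittently Common Components

Fix $\Psi$ of dimension $d$, and let $z_t=\dim(U_t\cap\Psi)$. Let $G$ be the group of invertible matrices that preserve $\Psi$. The $r$-dimensional subspaces meeting $\Psi$ in dimension $z$ form a $G$-orbit $\mathcal O_z$, which is a smooth manifold.

In Sections 6.1 and 6.2 we assume that the frames are *generic*: for every $T$, given $z_1,\dots,z_T$, the joint law of $U_1,\dots,U_T$ has a density on $\prod_t\mathcal O_{z_t}$. No symmetry of this density is required.

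A filtration $\nu$ induces filtrations $\nu_\Psi$ on $\Psi$ and $\nu_Q$ on $Q=\mathbb R^N/\Psi$, by intersecting and projecting its level sets. A basis adapted to both $\nu$ and $\Psi$ shows that their weights together are the weights of $\nu$. Put $Z(\nu)=\deg\nu_\Psi$.

**Definition 2.** A filtration is *balanced* if its weights are integers that differ by at most one. It is *regular* if $\nu_\Psi$ and $\nu_Q$ are balanced and $\max\nu_Q\le\min\nu_\Psi+1$. A regular filtration is *dominant* if $\max\nu_Q\le\min\nu_\Psi$.

Balanced filtrations are regular, and regular filtrations that are not dominant are balanced. The $d$ smallest weights of a balanced filtration of degree $D$ have sum

$$g(D)=\sum_{i=0}^{d-1}\Big\lfloor\frac{D+i}N\Big\rfloor .$$

Every regular $\nu$ of degree $D$ satisfies

$$Z(\nu)\ge g(D).\tag{4}$$

This is clear if $\nu$ is balanced. If $\nu$ is dominant, then $Z(\nu)\ge dD/N\ge g(D)$. We write $g_\ell=g(2^\ell r)$.

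**Theorem 1.** *Almost surely, every $\nu_t^{(\ell)}$ is regular, and the integers $Z_t^{(\ell)}=Z(\nu_t^{(\ell)})$ satisfy*

$$Z_t^{(0)}=z_t,\qquad Z_t^{(\ell)}=\max\big\{Z_{2t-1}^{(\ell-1)}+Z_{2t}^{(\ell-1)},\ g_\ell\big\}.$$

Informally, the spectrum of a node depends on the frames below it only through one integer $Z$. Split $Z$ into $d$ integers, and $2^\ell r-Z$ into $N-d$ integers, as evenly as possible. For $W_t=P_{U_t}+\epsilon P_{U_t}^\perp$, the eigenvalues of the node are of order $\epsilon^{1-w/2^\ell}$, where $w$ ranges over these $N$ integers.

*Proof.* Call a pair of regular filtrations $\nu,\nu'$, of degrees $D,D'$, *good* if $\nu''=\nu\boxplus\nu'$ is regular and

$$Z(\nu'')=\max\{Z(\nu)+Z(\nu'),\,g(D+D')\}.$$

We first show that for any regular $\nu,\nu'$, the pair $(h\nu,\nu')$ is good for almost every $h\in G$.

Call two subspaces *transverse* if they intersect trivially or span the ambient space. Up to additive constants, $\nu_\Psi=1_K$ and $\nu_Q=1_J$ for subspaces $K\subseteq\Psi$ and $J\subseteq Q$. Define $K',J'$ likewise. Every $h\in G$ factors uniquely as $h_uh_0$, where $h_0$ preserves both $\Psi$ and $\Psi^\perp$, and $h_uv=v+u(v+\Psi)$ for a linear map $u:Q\to\Psi$.

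For almost every $h_0$, the pairs $(h_0K,K')$ and $(h_0J,J')$ are transverse. By Fubini's theorem, we may assume that $(K,K')$ and $(J,J')$ are transverse and vary only $u$. The map $h_u$ changes neither $\nu_\Psi$ nor $\nu_Q$. By (2) and transversality,

$$\nu_\Psi\boxplus\nu'_\Psi\quad\text{and}\quad\nu_Q\boxplus\nu'_Q\quad\text{are balanced.}\tag{5}$$

We now write $\nu$ for $h_u\nu$.

*Case 1: one of $\nu,\nu'$ is dominant.* Each level set of a dominant filtration contains $\Psi$ or is contained in it, so $\Psi$ can be inserted into its chain. Hence some basis is adapted to $\nu$, $\nu'$ and $\Psi$ simultaneously. It follows that $\nu''_\Psi$ and $\nu''_Q$ are the filtrations in (5). Moreover,

$$\max\nu''_Q\le\max\nu_Q+\max\nu'_Q\le\min\nu_\Psi+\min\nu'_\Psi+1\le\min\nu''_\Psi+1 .$$

Thus $\nu''$ is regular and $Z(\nu'')=Z(\nu)+Z(\nu')$. By (4), the pair is good.

*Case 2: neither is dominant.* Both filtrations are balanced. Since $g(D+N)=g(D)+d$, we may subtract integer constants and assume $\nu=1_H$ and $\nu'=1_{H'}$. We take $K=H\cap\Psi$ and let $J$ be the image of $H$ in $Q$, and similarly for $H'$. Define

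$$\partial:J\cap J'\to\Psi/(K+K'),\qquad\partial x=v-v',$$

where $v\in H$ and $v'\in H'$ are lifts of $x$. The image of $H\cap H'$ in $Q$ is $\ker\partial$. The subspace $\tilde K=(H+H')\cap\Psi$ is the preimage of $\operatorname{im}\partial$ in $\Psi$. By (2),

$$\nu''_\Psi=1_{\tilde K}+1_{K\cap K'},\qquad\nu''_Q=1_{J+J'}+1_{\ker\partial}.$$

Varying $u$ adds an arbitrary linear map to $\partial$, so $\partial$ has maximal rank for almost every $u$.

Suppose first that the domain or the target of $\partial$ is zero. Then $\nu''_\Psi$ and $\nu''_Q$ are again the filtrations in (5). We have $\max\nu''_Q\le1$ if the domain is zero, and $\min\nu''_\Psi\ge1$ if the target is zero. All weights lie in $\{0,1,2\}$, so $\nu''$ is regular, and we conclude as in Case 1.

Otherwise, transversality gives $J+J'=Q$ and $K\cap K'=0$, so

$$\nu''_\Psi=1_{\tilde K}\le1\le1+1_{\ker\partial}=\nu''_Q .$$

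Maximal rank means that $\tilde K=\Psi$ or $\ker\partial=0$. In either case $\nu''$ is balanced, and $\Psi$ carries its $d$ smallest weights. Thus $Z(\nu'')=g(D+D')$. Also,

$$Z(\nu'')=\dim\tilde K\ge\dim K+\dim K'=Z(\nu)+Z(\nu').$$

The pair is therefore good.

We now pass to the tree. Condition on the $z_t$ below a given node. By absolute continuity, it suffices to treat independent $U_t$ with everywhere positive densities on their orbits. The leaves are balanced, hence regular.

Let $\nu,\nu'$ be siblings, which are regular by induction. By Fubini's theorem, there is a fixed $h\in G$ for which $(h\nu,\nu')$ is almost surely good. The filtration $h\nu$ is obtained by replacing each leaf $U_t$ below $\nu$ by $hU_t$. Since $h$ is a diffeomorphism of each orbit, this replacement preserves the null sets of the joint law of the leaves. Hence $(\nu,\nu')$ is almost surely good as well. ∎

Put

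$$X_\ell=Z_1^{(\ell)}-g_\ell\ge0,\qquad\delta_\ell=g_\ell-2g_{\ell-1},\qquad\beta_\ell=2^\ell d\alpha-g_\ell\in[0,d).$$

We have $\delta_\ell\ge0$, because among integer $N$-tuples with a given sum, the balanced one maximizes the sum of the $d$ smallest entries. Theorem 1 now reads

$$X_\ell=(X_{\ell-1}+X'_{\ell-1}-\delta_\ell)^+,\tag{6}$$

where the two summands are i.i.d. for $\ell>b$. For $d=1$ we have $g_\ell=\lfloor2^\ell\alpha\rfloor$, so $\delta_\ell$ is the $\ell$th binary digit of $\alpha$.

**Theorem 2.** *The limit $\rho=\lim2^{-\ell}\mathbb EX_\ell$ exists and satisfies*

$$2^{-\ell}(\mathbb EX_\ell-\beta_\ell)\le\rho\le2^{-\ell}\mathbb EX_\ell\qquad(\ell\ge b).\tag{7}$$

*The root selects $\Psi$ with strength $\gamma=\dfrac{N\rho}{d(N-d)}$.*

In other words, the exponent of the spectral gap is, up to a constant factor, the free energy of (6).

*Proof.* For $\ell\ge b$, the sequence $2^{-\ell}\mathbb EX_\ell$ is nonincreasing by (6). The sequence $2^{-\ell}(\mathbb EX_\ell-\beta_\ell)=2^{-\ell}\mathbb EZ_1^{(\ell)}-d\alpha$ is nondecreasing by Theorem 1. This proves (7). Since $x\mapsto x^+$ is $1$-Lipschitz, $\operatorname{Var}X_{\ell+1}\le2\operatorname{Var}X_\ell$ for $\ell\ge b$. Hence $2^{-\ell}X_\ell\to\rho$ in mean square.

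Let $\nu$ be regular of degree $D$, and write $Z=Z(\nu)$. On $\Psi$, its values are within $1$ of $Z/d$. Off $\Psi$, they are within $1$ of $(D-Z)/(N-d)$. The latter is clear if $\nu$ is balanced. If $\nu$ is dominant, these values lie between $\min\nu_Q$ and $\max\nu_Q$.

Consequently, $2^{-\ell}\nu_1^{(\ell)}$ converges uniformly, in probability, to $\alpha+\rho/d$ on $\Psi$ and to $\alpha-\rho/(N-d)$ off $\Psi$. This limit is $\nu_*$, and Lemma 2 applies. ∎

### 6.2 The Critical Frequency

Let $d\le r$. Suppose that each block of $B$ frames is *on* with probability $p$ and *off* otherwise. In an on block, every $U_t$ contains $\Psi$, so $z_t=d$. In an off block, $z_t$ takes its generic value $g_0=(r+d-N)^+$. By Theorem 1, $X_b$ equals

$$\kappa=dB-g_b=dB(1-\alpha)+\beta_b\ge1$$

with probability $p$, and it is zero otherwise.

The strength $\gamma(p)$ is nondecreasing by (6). It is continuous, because (7) exhibits it as a uniform limit of polynomials. Let $p_c=\inf\{p:\gamma(p)>0\}$.

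The number $\beta_\ell$ depends only on $2^\ell r$ modulo $N$, and it vanishes exactly when $N$ divides $2^\ell r$. The sequence $(\beta_\ell)$ is thus eventually periodic. Let $\bar\beta$ be its mean over a period. Since $\delta_\ell=2\beta_{\ell-1}-\beta_\ell$, this is also the mean of $\delta_\ell$. For $d=1$, it is the density of ones in the binary expansion of $\alpha$.

**Theorem 3.** *(a) If $\alpha$ is a dyadic rational, then $\gamma(p)>0$ for every $p>0$.*

*(b) Otherwise $p_c>0$. More precisely, there are $c,C>0$, depending only on $N,r,d$, such that for every $B=2^b$,*

$$\frac cB\,2^{-\tau B}\le p_c\le C\,2^{-\tau B},\qquad\tau=\frac{d(1-\alpha)}{\bar\beta}.$$

*(c) In all cases, $p_c<\min(r,N-d)/N$.*

The bound in (c) is the threshold of the Riemannian mean for uniformly distributed unique components (Proposition 2). That mean ignores the order of the frames, so bursts do not help it. By (b), the tree needs bursts of length only about $\tau^{-1}\log_2(1/p)$ to retain a component of frequency $p$.

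*Proof.* (a) For large $\ell$ we have $\beta_\ell=0$, so $\rho=2^{-\ell}\mathbb EX_\ell$ by (7). With positive probability all blocks are on, and then $X_\ell=2^\ell d(1-\alpha)>0$.

(b) We adapt the standard estimates for constant drift; compare [14]. Here $\bar\beta>0$. By eventual periodicity, the sums $\Delta_j=\delta_{b+1}+\dots+\delta_{b+j}$ satisfy $|\Delta_j-j\bar\beta|\le C_0$, with $C_0$ independent of $b$ and $j$.

The map $x\mapsto(x-\delta)^+$ is superadditive on $[0,\infty)$. Iterating (6) therefore gives

$$\mathbb EX_{b+j}\ge2^jp\,(\kappa-\Delta_j)^+.$$

If $\kappa\ge C_0+1$, take $j=\lfloor(\kappa-1-C_0)/\bar\beta\rfloor$. Then $\mathbb EX_{b+j}\ge2^jp$, and (7) yields $\rho>0$ whenever $2^jp\ge d$. Thus $p_c\le C2^{-\kappa/\bar\beta}$. Enlarging $C$ covers the case $\kappa<C_0+1$.

For the lower bound, let $s=(2+1/\kappa)^{1/\bar\beta}$ and $u_j=\mathbb Es^{X_{b+j}}-1$. The inequality $s^{(x-\delta)^+}-1\le s^{-\delta}(s^x-1)$, valid for $x,\delta\ge0$, gives

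$$u_{j+1}\le s^{-\delta_{b+j+1}}(2+u_j)u_j .$$

If $u_0,\dots,u_{j-1}\le1/\kappa$, then $u_j\le s^{j\bar\beta-\Delta_j}u_0\le p\,s^{\kappa+C_0}$. So if $p\le\kappa^{-1}s^{-\kappa-C_0}$, induction gives $u_j\le1/\kappa$ for all $j$. In that case $\mathbb EX_\ell$ is bounded and $\rho=0$. Finally, $s^{\kappa+C_0}\le C2^{\kappa/\bar\beta}$, $\kappa\le dB$, and $\kappa/\bar\beta=\tau B+O(1)$. Both bounds follow.

(c) At $p=\min(r,N-d)/N$ we have $\mathbb Ez_t=g_0+p(d-g_0)=d\alpha$. By Theorem 1, $Z_1^{(\ell)}\ge\sum_{t\le2^\ell}z_t$. When all blocks are off and $\ell$ is large, this inequality is strict, because $2^{-\ell}g_\ell\to d\alpha>g_0$. Hence $\mathbb EZ_1^{(\ell)}>2^\ell d\alpha$, and $\rho>0$ by (7). By continuity, $\rho$ remains positive for slightly smaller $p$. ∎

For an infinite family of ratios, the transition can be located exactly.

**Theorem 4.** *Let $B=1$, $d\le r$, and $N=(2^n-1)r$ with $n\ge2$. Then $\gamma(p)>0$ if and only if $p>p_c=(r/N)^2$, and*

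$$\gamma(p)=\exp\big(-(p-p_c)^{-1/2+o(1)}\big)\qquad\text{as }p\downarrow p_c .$$

*Proof.* Put $q=2^n$. The residue of $2^\ell r$ modulo $N$ is at most $2^{n-1}r\le N-d$. Hence $g_\ell=d\lfloor2^\ell\alpha\rfloor$. Since $\alpha=1/(q-1)$, the drift $\delta_\ell$ equals $d$ when $n$ divides $\ell$, and vanishes otherwise. Thus $\xi_j=X_{n(j+1)}/d$ follows the recursion of Section 3.3, with

$$\xi_0=(\mathrm{Bin}(q,p)-1)^+,\qquad\rho=df_\infty/q .$$

For every integer $x\ge0$, including $x=0$, the value of $((q-1)y-1)q^y$ at $y=(x-1)^+$ is $((q-1)x-q)q^{x-1}$. The binomial generating function then gives

$$\mathbb E\big[((q-1)\xi_0-1)q^{\xi_0}\big]=\big(1+(q-1)p\big)^{q-1}\big((q-1)^2p-1\big).$$

Theorem A(i) proves the first claim.

Let $\mu_p$ be the law of $\xi_0$. For $1\le i\le q-1$, the logarithmic derivative of $\mu_p(i)$ in $p$ is $(i+1-qp)/(p(1-p))$, which is positive at $p_c$. So there are $c,C>0$ such that, for small $\eta>0$ and all $i\ge1$,

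$$(1+c\eta)\mu_{p_c}(i)\le\mu_{p_c+\eta}(i)\le(1+C\eta)\mu_{p_c}(i).$$

Complete the outer expressions to probability laws by placing the remaining mass at zero. These laws bound $\mu_{p_c+\eta}$ in stochastic order. They belong to one family as in Theorem A(ii), with $w-w_c$ of order $\eta$. Since $f_\infty$ is monotone in stochastic order, the second claim follows. ∎

**Remark 1.** For $(N,r,d)=(6,4,3)$ and $B=1$, we have $\delta_\ell=1$ for all $\ell$, and $X_0\in\{0,2\}$. This is the original binary Derrida–Retaux model. Theorem A gives $p_c=1/5$, against $1/2$ for the Riemannian mean.

**Remark 2.** Theorems 1 and 2 also allow $d>r$. For $r=1$, they cover the setting of robust subspace recovery, in which the inliers are generic lines inside $\Psi$.

### 6.3 Competing Components

We now drop genericity and allow any number of recurring structures.

**Theorem 5.** *Let $N=2r$ and let the $U_t$ be i.i.d. Suppose that $U_1$ and $U_2$ are almost surely equal or complementary, and that their law has a unique heaviest atom $\Psi$. Then the root selects $\Psi$ with strength $\gamma>0$.*

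Informally, the tree computes the mode of the frames, however small its mass and its lead. In contrast, the Riemannian mean of finitely many such structures selects none of them unless one has a majority (Proposition 2). For $N=2$, the assumption on relative position is automatic.

*Proof.* Every node has the form $a+R\,1_V$, where $V$ is one of the leaves below it, $R\ge0$ is an integer, and $2a+R=2^\ell$. Indeed, if two children have the same $V$, their counts $R$ add. If their subspaces are complementary, the parent keeps the one with the larger count, and the counts subtract.

Let $V_1=\Psi,V_2,\dots$ be the atoms, with masses $p_1>p_2\ge\cdots$. At a given node, put

$$R_j=R\,\mathbf 1\{V=V_j\},\qquad Y_j=2R_j-R,\qquad\pi_j(n)=\mathbb P(R_j\ge n).$$

Primes refer to the sibling and hats to the parent. The merging rule gives

$$\hat R_j=(Y_j+Y_j')^+,\qquad\hat Y_1\ge Y_1+Y_1'.\tag{8}$$

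From level one on, $R=\sum_jR_j$ almost surely, since two independent leaves can coincide only at an atom. We will show that $\mathbb EY_1>0$ at some level. This is immediate if there is only one atom. Otherwise, fix $j\ge2$ and put $\theta=p_1/p_j>1$.

*Step 1: competitors have exponential tails.* We claim that, at every level,

$$\mathbb E\phi(R_1)\ge\mathbb E\big[\theta^{R_j}\phi(R_j)\big]\quad\text{for all nondecreasing $\phi$ with }\phi(0)=0.\tag{9}$$

At the leaves, equality holds. Assume (9) at some level, and let $\chi\ge0$ be nondecreasing on $\mathbb Z$. The function $\phi_\chi(n)=\chi(n)-\theta^{-n}\chi(-n)$, for $n\ge0$, is admissible in (9). Pointwise,

$$\chi(Y_1)-\theta^{Y_j}\chi(Y_j)\ge\phi_\chi(R_1)-\theta^{R_j}\phi_\chi(R_j).$$

Equality holds here if $V\in\{V_1,V_j\}$. Otherwise the left side is $(1-\theta^{-R})\chi(-R)\ge0$ and the right side is zero. Hence $\mathbb E\chi(Y_1)\ge\mathbb E[\theta^{Y_j}\chi(Y_j)]$.

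Apply this inequality to each of the two independent children in turn, with $\chi=\phi((\cdot+y)^+)$. By (8), this gives (9) for the parent. In particular, at every level,

$$\pi_j(n)\le\theta^{-n}\pi_1(n)\qquad(n\ge1).\tag{10}$$

*Step 2: the leader does not die out.* Let $s=\mathbb P(R>0)$. Then $\pi_1(1)\ge p_1s$. This is an equality at the leaves, and at higher levels it follows by summing (10) over the atoms. Therefore

$$\hat s\ge2s(1-s)+p_1^2s^2 .$$

Put $s_0=\min(p_1^2,1/2)$. The right side is concave in $s$, and it is at least $s_0$ at both $s=s_0$ and $s=1$. So $s\ge s_0$ at every level. Since $\hat\pi_1(2n)\ge\pi_1(n)^2$, for each $n$ there is $\eta_n>0$ such that $\pi_1(n)\ge\eta_n$ at all sufficiently high levels.

*Step 3: the lead is amplified.* Suppose that $\pi_1(n)\ge c\,\pi_j(n)$ for all $n\ge1$, where $c\ge\theta$. By (10), $c=\theta$ is always allowed. Put $f(a)=\mathbb P(R_j=a)$ for $a\ge1$. Replace each mass $\mathbb P(R_1=a)$ by $cf(a)$, and move the surplus to $R=0$. This makes $Y_1$ stochastically smaller and $Y_j$ stochastically larger.

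Let $w(a)$, for $a\ge0$, be the mass of all remaining states with count $a$ in the modified law. For $n\ge1$, define

$$\Sigma_1=\sum_{a+a'\ge n}f(a)f(a'),\quad\Sigma_2=\sum_{a-a'\ge n}f(a)f(a'),\quad\Sigma_3=\sum_{a-a'\ge n}f(a)w(a').$$

By (8),

$$\hat\pi_1(n)\ge c^2\Sigma_1+2c\Sigma_2+2c\Sigma_3,\qquad\hat\pi_j(n)\le\Sigma_1+2c\Sigma_2+2\Sigma_3 .$$

Subtracting gives

$$\hat\pi_1(n)-c\,\hat\pi_j(n)\ge c(c-1)(\Sigma_1-2\Sigma_2)\ge c(c-1)\sum_{a\ge n/2}f(a)^2.\tag{11}$$

In particular, the constant $c$ remains valid at all later levels.

Fix any $c_*>\theta$. Choose $n_0$ with $\theta^{n_0}\ge c_*$, put $\eta=\eta_{n_0}/c_*$, and choose an integer $a_0$ with $\theta^{-a_0}\le\eta/4$. Consider a sufficiently high level and an $n$ with $\hat\pi_1(n)<c_*\hat\pi_j(n)$. Then $n<n_0$ by (10), so $\hat\pi_j(n)\ge\eta$ by Step 2. Hence $\mathbb P(R_j\ge n/2)\ge\eta/2$. By (10), some $a\in[n/2,a_0)$ has $f(a)\ge\eta/(4a_0)$.

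Since $\hat\pi_j(n)\le1$, inequality (11) now shows that, at the parent, $c$ can be replaced by

$$\min\Big\{c_*,\ c+\theta(\theta-1)\Big(\frac\eta{4a_0}\Big)^2\Big\}.$$

The constant thus reaches $c_*$ after finitely many levels. As $c_*$ was arbitrary, $\mathbb ER_j/\mathbb ER_1\to0$.

*Step 4: conclusion.* By (10), $\mathbb ER_j/\mathbb ER_1\le p_j/p_1$, so dominated convergence gives $\sum_{j\ge2}\mathbb ER_j/\mathbb ER_1\to0$. Thus $\mathbb EY_1>0$ at some level.

Write $Y_1^{(\ell)}$ for $Y_1$ at level $\ell$. By (8), $2^{-\ell}\mathbb EY_1^{(\ell)}$ increases to a limit $\gamma>0$. For $m>\ell$, the variable $2^{-m}Y_1^{(m)}$ dominates an average of $2^{m-\ell}$ independent copies of $2^{-\ell}Y_1^{(\ell)}$, and its mean is at most $\gamma$. By the law of large numbers, it converges to $\gamma$ in mean. Whenever $Y_1^{(m)}>0$,

$$2^{-m}\nu_1^{(m)}=\tfrac12+2^{-m}Y_1^{(m)}\big(1_\Psi-\tfrac12\big).$$

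Lemma 2 completes the proof. ∎

## 7 Conclusions

We determined when a component shared by only some time frames dominates the root of the RMRA tree at high contrast. Among generic unique components, the answer is given by a Derrida–Retaux recursion whose drift depends on the arithmetic of $r/N$. Among recurring competitors of rank $N/2$, the most frequent one wins. In both settings the tree retains components that the Riemannian mean does not, so replacing it by a single mean over many frames would lose this property.

The results have three limitations. They concern exponents of $\epsilon$ at fixed $N$, so strength zero does not exclude a weaker gap, and very high contrast is needed near $p_c$. They apply to the SPD formulas of [1] and not to the fixed-rank variant given there. Finally, for general nondyadic $r/N$ we have bounds on $p_c$ but no closed form, although (7) computes the strength to any accuracy.

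## References

1. T. Shnitzer, H.-T. Wu, R. Talmon. Spatiotemporal analysis using Riemannian composition of diffusion operators. arXiv:2201.08530.
2. R. R. Lederman, R. Talmon. Learning the geometry of common latent variables using alternating-diffusion. *Appl. Comput. Harmon. Anal.* 44, 2018.
3. O. Katz, R. R. Lederman, R. Talmon. Spectral flow on the manifold of SPD matrices for multimodal data processing. arXiv:2009.08062.
4. A. Arbel, S. Steinerberger, R. Talmon. Complex interpolation of matrices with an application to multi-manifold learning. arXiv:2604.14118.
5. I. Ur Rahman, I. Drori, V. C. Stodden, D. L. Donoho, P. Schröder. Multiscale representations for manifold-valued data. *Multiscale Model. Simul.* 4, 2005.
6. K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.
7. T. Hotz et al. Sticky central limit theorems on open books. *Ann. Appl. Probab.* 23, 2013.
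8. T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Inf. Inference* 5, 2016.
9. M. Kapovich, B. Leeb, J. Millson. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. *J. Differential Geom.* 81, 2009.
10. B. Kleiner, B. Leeb. Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings. *Publ. Math. IHÉS* 86, 1997.
11. C. Cornut. Filtrations and buildings. *Mem. Amer. Math. Soc.* 266, 2020.
12. P. Collet, J.-P. Eckmann, V. Glaser, A. Martin. Study of the iterations of a mapping associated to a spin glass model. *Commun. Math. Phys.* 94, 1984.
13. B. Derrida, M. Retaux. The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156, 2014.
14. X. Chen, B. Derrida, Y. Hu, M. Lifshits, Z. Shi. A hierarchical renormalization model: some properties and open questions. arXiv:1705.04787.
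15. X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits, Z. Shi. The Derrida–Retaux conjecture on recursive models. *Ann. Probab.* 49, 2021. arXiv:1907.01601.
16. R. S. Boyer, J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.
17. P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM Trans. Database Syst.* 38, 2013.
18. R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

## A Additional Statements

We first show that the diffusion operators of [1] realize the model. Given points $x[i]$, that construction forms $\mathbf K[i,j]=\exp(-\|x[i]-x[j]\|^2/\sigma^2)$, then $\widehat{\mathbf W}=\widehat{\mathbf D}^{-1}\mathbf K\widehat{\mathbf D}^{-1}$, and finally $\mathbf W=\mathbf D^{-1/2}\widehat{\mathbf W}\mathbf D^{-1/2}$. The diagonal matrices $\widehat{\mathbf D}$ and $\mathbf D$ hold the row sums of $\mathbf K$ and $\widehat{\mathbf W}$.

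**Proposition 1.** *Let $\mathbf Y$ be an $(N+1)\times r$ matrix with rows $y[i]$, centered columns, and singular values in $[1/C,C]$. Let $U\subset\mathbf 1^\perp\cong\mathbb R^N$ be its column space. Take $x[i]=(y[i],\sqrt\epsilon\,e_i)$, where the $e_i$ are the standard basis vectors of $\mathbb R^{N+1}$, and take $\sigma^2=1/\epsilon$. Then, with respect to $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$,*

$$d_\infty\big(\mathbf W,\ 1\oplus\epsilon(P_U+\epsilon P_U^\perp)\big)=O(1),$$

*with a constant that depends only on $N$ and $C$.*

The columns of $\mathbf Y$ are the latent variables of the frame, and a common component is a latent variable that recurs. The tree preserves the block structure. By (1), our results therefore describe eigenvectors $2,\dots,d+1$ of the root.

*Proof.* The Gram matrix of the points is $\mathbf G=\mathbf Y\mathbf Y^\top+\epsilon I$. Let $\mathbf A$ be the entrywise exponential of $2\epsilon\mathbf G$. By the Schur product theorem,

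$$\mathbf A=\mathbf 1\mathbf 1^\top+2\epsilon\mathbf G+\mathbf R,\qquad0\preceq\mathbf R\preceq O(\epsilon^2)I .$$

So $\mathbf A$ is at bounded Thompson distance from the stated matrix.

All entries of $\mathbf K$ are $1+O(\epsilon)$. Hence $\mathbf W=(N+1)^{-1}\mathbf E\mathbf A\mathbf E$ for a diagonal matrix $\mathbf E=I+O(\epsilon)$. Since $\mathbf A\succeq2\epsilon^2I$ and $\|\mathbf A\|=O(1)$,

$$\|\mathbf A^{1/2}\mathbf E^{\pm1}v\|\le\|\mathbf A^{1/2}v\|+O(\epsilon)\|v\|\le O(1)\|\mathbf A^{1/2}v\| .$$

Thus $d_\infty(\mathbf W,\mathbf A)=O(1)$. ∎

Next, for completeness, we compute the benchmark. Let $d_R(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$. The Riemannian mean $\Lambda$ of the frames is the unique minimizer of $\mathbb E\,d_R^2(\cdot,W)$, where $W=P_{U_1}+\epsilon P_{U_1}^\perp$.

**Proposition 2.** *(a) In the setting of Section 6.2, let $U_1$ be uniform among the subspaces containing $\Psi$ when on, and uniform among all $r$-dimensional subspaces when off. Then $d_\infty(\Lambda,M)=o(L)$, where $M$ is defined with*

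$$\gamma=\frac{N}{d(N-d)}(\mathbb Ez_1-d\alpha)^+.$$

*This strength is positive exactly when $p>\min(r,N-d)/N$.*

*(b) In the setting of Theorem 5, suppose that $U_1$ takes finitely many values, each with probability at most $1/2$. Then $d_\infty(\Lambda,\epsilon^{1/2}I)=o(L)$.*

*Proof.* As in Lemma 1, families with profiles $\nu$ and $\nu'$ satisfy $L^{-2}d_R^2\to\sum_i(\nu(e_i)-\nu'(e_i))^2$, where the basis is adapted to both.

(a) By orthogonal symmetry and uniqueness, $\Lambda=\epsilon^{1-x}P_\Psi+\epsilon^{1-y}P_\Psi^\perp$ for some $x,y$. On matrices of this form, $L^{-2}\mathbb E\,d_R^2(\cdot,W)$ is convex in $(x,y)$. It converges pointwise to

$$dx^2+(N-d)y^2+r-2ry-2(x-y)\zeta .$$

Here $\zeta=\mathbb Ez_1$ for $x\ge y$, and $\zeta=r-\dim(U_1\cap\Psi^\perp)=d$ for $x<y$. The limit has a unique minimizer, given by $dx+(N-d)y=r$ and $x-y=\gamma$. By convexity, the minimizers converge to it.

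(b) Represent the probabilities by arcs of a circle and sample two antipodal points. This couples two copies $W,W'$ whose subspaces are almost surely distinct, hence complementary. Then $d_R(W,W')=\sqrt N L+O(1)$, and the triangle inequality gives

$$\mathbb E\,d_R^2(\Lambda,W)\ge NL^2/4-O(L).$$

On the other hand, $d_R^2(\epsilon^{1/2}I,W)=NL^2/4$. The variance inequality [6] states that $d_R^2(A,\Lambda)\le\mathbb E\,d_R^2(A,W)-\mathbb E\,d_R^2(\Lambda,W)$ for every SPD matrix $A$. Taking $A=\epsilon^{1/2}I$ gives $d_\infty(\Lambda,A)\le d_R(\Lambda,A)=O(\sqrt L)$. ∎
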